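# Robust Multivariate Location and Dispersion in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

The FCH estimator of Olive and Hawkins is $\sqrt n$ consistent with a high breakdown location, but it stores all of the data. For dimension $p\ge2$ and a sample size $n$ known in advance, this paper gives a deterministic estimator that reads each case once and stores $O(p^2+p\log^4 n)$ real numbers. Its location has the largest breakdown value allowed by translation equivariance, and its dispersion is high breakdown for clean data in general position. For fixed $p$ it is $\sqrt n$ consistent for iid data from any elliptically contoured density, with no moment, smoothness or unimodality condition. For fixed $p$, the storage is within logarithmic factors of optimal among algebraic algorithms that obey bias bounds of the same form. The conjecture that FCH is high breakdown is also proved.

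KEY WORDS: breakdown value, data streams, FCH estimator, outliers.

## 1. INTRODUCTION

The sample mean and covariance matrix can be updated one case at a time, and each case can then be discarded. Must this be given up to obtain a high breakdown estimator? If almost half of the cases are outliers, and they may all arrive first, how can an algorithm decide what to forget? This paper shows that very little needs to be kept.

Let the cases $\boldsymbol x_1,\dots,\boldsymbol x_n$ be $p\times1$ vectors with $p\ge2$. Let $(T,\boldsymbol C)$ estimate location and dispersion, and let $\lambda_1(\boldsymbol C)\ge\dots\ge\lambda_p(\boldsymbol C)$ be the eigenvalues of $\boldsymbol C$. Suppose $d$ cases, in any positions, are replaced by outliers. The *breakdown value* of $T$ is the least $d/n$ for which $\|T\|$ is unbounded. That of $\boldsymbol C$ is the least $d/n$ for which $\lambda_1$ or $1/\lambda_p$ is unbounded. *High breakdown* means that the value tends to $1/2$. A translation equivariant $T$ has breakdown value at most $\lfloor(n+1)/2\rfloor/n$ (Lopuhaä and Rousseeuw 1991). Data are in *general position* if no hyperplane contains $p+1$ cases. The elliptically contoured distribution $EC_p(\boldsymbol\mu,\boldsymbol\Sigma,g)$ has density proportional to $g(D^2(\boldsymbol\mu,\boldsymbol\Sigma))$, where $\boldsymbol\Sigma$ is positive definite and
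$$D^2(\boldsymbol\mu,\boldsymbol\Sigma)=(\boldsymbol x-\boldsymbol\mu)^T\boldsymbol\Sigma^{-1}(\boldsymbol x-\boldsymbol\mu).$$

A *concentration step* replaces an estimate by the mean and covariance matrix of the $c_n\approx n/2$ cases with the smallest distances. The FCH estimator of Olive and Hawkins (2010) applies such steps to two starts, the classical estimator and the coordinatewise median, and rescales one of the two results. Their Theorem 5 states that $T_{FCH}$ is high breakdown and that FCH is a $\sqrt n$ consistent estimator of $(\boldsymbol\mu,c\boldsymbol\Sigma)$. Their assumption (E1) requires an elliptically contoured distribution that is "unimodal," with smooth $g$ and finite fourth moments. They conjecture that the dispersion estimator is also high breakdown. FCH needs repeated access to the data, as do FAST-MCD (Rousseeuw and Van Driessen 1999) and DetMCD (Hubert, Rousseeuw and Verdonck 2012).

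Low storage methods have offered weaker worst case guarantees. An exact median needs storage of order $n$ in one pass (Munro and Paterson 1980). The remedian of Rousseeuw and Bassett (1990) can use logarithmic storage, but its breakdown value then tends to zero. The quantile summary of Greenwald and Khanna (2001) gives a location breakdown value of $1/2-\delta$ with storage $O(\delta^{-1}\log(\delta n))$ per coordinate. That order is optimal for deterministic comparison based quantile summaries (Cormode and Veselý 2020), so this route reaches the maximal value only with linear storage. The majority vote of Boyer and Moore (1991) uses constant storage, but requires the majority to be identical.

For multivariate streams, Bagchi, Chaudhary, Eppstein and Goodrich (2007) approximate several robust statistics deterministically in fixed dimension. The covering balls of McCutchen and Khuller (2008) use storage proportional to the number of outliers. Cardot and Godichon-Baggioni (2017) and Guillot, Godichon-Baggioni, Robin and Sansonnet (2026) give recursive robust dispersion estimators. Diakonikolas, Kane, Pensia and Pittas (2022) obtain much sharper bias bounds than those below, for an iid stream with a small contamination fraction. None of these papers appears to give the maximal breakdown value with sublinear storage when the outliers may occupy any positions.

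Section 2 gives lower bounds for storage. Section 3 builds the new estimator. Its main result, Theorem 5, strengthens the Olive and Hawkins theorem in breakdown, distributional assumptions and storage, with the same order of computing time. Section 4 bounds the bias uniformly in $n$ and proves the FCH conjecture. Proofs are in the Appendix.

## 2. THEORY FOR ONE-PASS ESTIMATORS

*Throughout, $n$ is known before the data are read, and storage is counted in real numbers.* Some restriction is needed, since one real number can encode a whole data set. Say that an estimator has *storage $M$* if, for each $m$, it depends on the first $m$ cases only through a semialgebraic function of those cases with values in $\mathbb R^M$. This covers any deterministic one-pass algorithm with $M$ registers that uses a bounded number of arithmetic operations, roots and comparisons for each $n$.

For a set $I$ of cases, let $\mathrm{diam}(I)$ be its Euclidean diameter, and let $\mathrm{gap}(I)$ be the least distance between the first coordinates of two of its members. Consider the following bounds, required for all data sets, where $K$ may depend on $n$, $p$ and $d$:
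$$\|T-\boldsymbol x_i\|\le K\,\mathrm{diam}(I)\quad\text{whenever } |I|>n/2\text{ and } \boldsymbol x_i\in I,\tag{1}$$
$$\mathrm{gap}(I)^2/K\le\lambda_1(\boldsymbol C)\le K\,\mathrm{diam}(I)^2\quad\text{whenever }|I|=n-d.\tag{2}$$
Think of $I$ as the clean cases. The coordinatewise median satisfies (1), and (1) implies a breakdown value of at least $\lfloor(n+1)/2\rfloor/n$. Bound (2) says that $d$ outliers can neither inflate $\boldsymbol C$ without limit nor shrink it to zero.

**Theorem 1.** Suppose an estimator has storage $M$, and $n\ge8$.

i) If (1) holds, then $M\ge\lfloor\log_2n\rfloor-2$.

ii) If (2) holds for some $d<n/2$, then $M\ge\lfloor(n-d)/(n-2d)\rfloor$.

Thus a dispersion estimator that obeys (2) for an outlier fraction $1/2-\delta$ needs storage of order $1/\delta$, and linear storage if $n-2d$ is bounded. The next section shows that location behaves differently: a power of $\log n$ suffices for every $d<n/2$.

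## 3. A ONE-PASS CONSISTENT ROBUST ESTIMATOR

The new estimator is called OCH, for one-pass, consistent and high breakdown. As with FCH, a consistent estimator is checked against a resistant one. Theorems 2 and 3 supply the resistant part, and Theorem 4 supplies the consistent part. Fix a tuning constant $\delta$, which may depend on $n$, with
$$2(p+1)/n\le\delta\le1/8.\tag{3}$$
Let $L=\lceil\log_2n\rceil$ and $\eta=\delta/L$.

Each coordinate is summarized separately. To *prune* a list of real values $y_{(1)}\le\dots\le y_{(m)}$, form two kinds of *knots*:

a) $y_{(r)}$ and $y_{(m+1-r)}$, for each $r\le m$ of the form $\lceil(1+\eta)^i\rceil$, $i=0,1,\dots$;

b) the $12L+1$ equally spaced points from $y_{(r)}$ to $y_{(m+1-r)}$, for each $r=1,2,4,\dots$ with $2r\le m$.

Then round each value down to the nearest knot, and store the knots with their multiplicities. Collect the incoming values into lists of length $\lceil L^2/\delta\rceil$. Whenever two completed lists represent equally many values, replace them by their pruned union. The *summary* is the union of all lists present at the end. It represents $n$ values.

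Merging and pruning go back to Munro and Paterson (1980), and geometrically spaced ranks as in a) were used by Zhang and Wang (2007). The knots in b) yield the second inequality below, which has no error in the count when $P$ contains all of the data.

**Theorem 2.** The summary takes storage $O(L^3/\delta)$ and time $O(n\log n)$. Let $N(t)$ and $\tilde N(t)$ be the numbers of data values and summary values that are at least $t$. If $P$ is a closed interval of length $w$ that omits $n_P$ data values, then for all $t$,
$$0\le N(t)-\tilde N(t)\le\delta n/2\qquad\text{and}\qquad N(t)\le\tilde N(t-w/12)+4\delta n_P.\tag{4}$$

For real $a\ne b$, let $\Delta=|a-b|$, and let $n_a$ and $n_b$ be the numbers of summary values within $\Delta/3$ of $a$ and of $b$. Say that $a$ *beats* $b$ if $n_a\ge2n/5$ and $n_a>n_b$. Let $\rho(b)$ be the greatest distance from $b$ to a summary value that beats it, with $\rho(b)=0$ if there is none. Given a real *candidate*, the *winner* minimizes $\rho$ over the candidate and the summary values. Ties go to the candidate if possible, and otherwise to the smallest value. This way of turning pairwise tests into an estimator follows Birgé (2006).

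**Theorem 3.** If an interval of length $R$ contains more than half of the data values, then the winner is within $7R$ of every point of the interval, whatever the candidate.

The summary cannot always tell whether a cluster has a majority. However, its error in comparing two clusters is a fraction of the number of cases that belong to neither. Those same cases widen the lead of a true majority over its rival.

The candidate comes from a one-pass version of the maximum likelihood estimator for the multivariate $t$ distribution with $p$ degrees of freedom. Following Kent and Tyler (1991), let $\boldsymbol y=(1,\boldsymbol x^T)^T$ and
$$\phi(\boldsymbol x;\boldsymbol\Gamma)=\frac{2p\,\boldsymbol y\boldsymbol y^T}{p-1+\boldsymbol y^T\boldsymbol\Gamma^{-1}\boldsymbol y},\qquad \boldsymbol\Gamma(T,\boldsymbol C)=\begin{pmatrix}1&T^T\\T&\boldsymbol C+TT^T\end{pmatrix}.$$
Start with $\boldsymbol\Gamma_0=\boldsymbol\Gamma(\boldsymbol x_1,\|\boldsymbol x_2-\boldsymbol x_1\|^2\boldsymbol I_p)$. From the third case on, form $k=\lceil n^{1/3}\rceil$ consecutive blocks of $b=\lfloor(n-2)/k\rfloor$ cases. Let $\boldsymbol\Gamma_j$ be the mean of $\phi(\boldsymbol x_i;\boldsymbol\Gamma_{j-1})$ over block $j$. In the manner of Polyak and Juditsky (1992), let $\overline{\boldsymbol\Gamma}$ be the mean of the $\boldsymbol\Gamma_j$ with $j>k_0=\lceil\sqrt k\rceil$. Define $(\tilde T,\tilde{\boldsymbol C})$ by $\boldsymbol\Gamma(\tilde T,\tilde{\boldsymbol C})=\overline{\boldsymbol\Gamma}/\overline\Gamma_{11}$. If some $\boldsymbol\Gamma_j$ is singular, stop this recursion and use $(\boldsymbol x_1,\boldsymbol 0)$.

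**Assumption (E2):** The cases are iid from an $EC_p(\boldsymbol\mu,\boldsymbol\Sigma,g)$ density, and $p$ is fixed.

Under (E2) there is a unique $a>0$ such that $\boldsymbol C_*=a\boldsymbol\Sigma$ satisfies
$$E\left[\frac{p}{p+D^2(\boldsymbol\mu,\boldsymbol C_*)}\right]=\frac12,\tag{5}$$
since the left side increases continuously from 0 to 1 with $a$. Let $a_p$ be the value of $a$ for the multivariate normal distribution.

**Theorem 4.** Under (E2), $(\tilde T,\tilde{\boldsymbol C})$ is a $\sqrt n$ consistent, asymptotically normal estimator of $(\boldsymbol\mu,\boldsymbol C_*)$. It differs by $o_P(n^{-1/2})$ from the $t$ maximum likelihood estimator computed from all $n$ cases.

Now OCH can be defined. The $j$th coordinate $T_j$ of $T_{OCH}$ is the winner for coordinate $j$ with candidate $\tilde T_j$. Let $w_j(q)$ be the least $w$ such that at least $qn$ summary values for coordinate $j$ lie within $w$ of $T_j$. During the pass, also accumulate
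$$\boldsymbol U=\frac1n\sum_{i=2}^n\boldsymbol u_i\boldsymbol u_i^T,\qquad\boldsymbol u_i=\frac{\boldsymbol x_i-\boldsymbol x_{i-1}}{\|\boldsymbol x_i-\boldsymbol x_{i-1}\|},$$
where $\boldsymbol u_i=\boldsymbol 0$ if the two cases coincide. This is a successive difference version of the Kendall matrix of Visuri, Koivunen and Oja (2000). With $\epsilon$ ranging over the numbers $\delta,2\delta,4\delta,\dots$ that are at most $1/4$, let
$$\lambda^+=\min_\epsilon\frac{100}{\epsilon^3}\sum_{j=1}^pw_j(\tfrac12+\epsilon)^2,\qquad \lambda^-=\max\{\lambda_p(\boldsymbol U),1/n\}^2\,\max_{\epsilon,j}\frac{\epsilon\,w_j(\frac12-\epsilon)^2}{4p}.\tag{6}$$
Note that $\lambda^-\le\lambda^+$. Move each eigenvalue of $\tilde{\boldsymbol C}$ to the nearest point of $[\lambda^-,\lambda^+]$, keeping the eigenvectors, and divide by $a_p$. The result is $\boldsymbol C_{OCH}$.

**Theorem 5.** Suppose (3) holds.

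i) OCH is computed in one pass with storage $O(p^2+p\delta^{-1}\log^3n)$. The time is $O(np^2+np\log n)$ if $\delta\ge n^{-1/3}$. OCH is equivariant under translations and under multiplication by a positive scalar.

ii) $T_{OCH}$ satisfies (1) with $K=7\sqrt p$, so its breakdown value is the maximal value $\lfloor(n+1)/2\rfloor/n$.

iii) $\boldsymbol C_{OCH}$ satisfies (2) with $d=\lfloor(1/2-2\delta)n\rfloor$. If the clean data are in general position, its breakdown value exceeds $1/2-2\delta$.

iv) Under (E2), OCH equals $(\tilde T,\tilde{\boldsymbol C}/a_p)$ with probability tending to one. Hence it is a $\sqrt n$ consistent, asymptotically normal estimator of $(\boldsymbol\mu,c\boldsymbol\Sigma)$, where $c=a/a_p$ equals 1 for multivariate normal data.

Taking $\delta=1/L$ for large $n$ gives the estimator described in the abstract. Taking $\delta=1/8$ gives the maximal location breakdown value with storage $O(\log^3n)$ for fixed $p$, against the lower bound of order $\log n$. For the $d$ in iii), Theorem 1 requires $M\ge\lfloor1/(10\delta)\rfloor$. So for fixed $p$ the storage of OCH is optimal up to a factor $O(\log^3n)$ over the whole range (3).

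## 4. OUTLIER RESISTANCE

A breakdown value only says that the bias is finite for each $n$. The bound could still grow with $n$, and the term $1/n$ in (6) would not prevent this. The next theorem rules out such growth. It does not require an elliptically contoured distribution.

**Theorem 6.** Let the clean cases be iid from any density on $\mathbb R^p$, with $p$ fixed. Suppose (3) holds, and $\gamma<1/2$ is a constant with $\gamma\le1/2-2\delta$ for all large $n$. There is a constant $B$, depending only on the density and $\gamma$, for which the following event has probability tending to one: after every replacement of at most $\gamma n$ cases,
$$\|T_{OCH}\|\le B\quad\text{and}\quad1/B\le\lambda_p(\boldsymbol C_{OCH})\le\lambda_1(\boldsymbol C_{OCH})\le B.$$

The outliers and their positions may be chosen after seeing the clean data. If $\delta\to0$, every $\gamma<1/2$ is covered.

When the data can be stored, FCH is itself high breakdown. Recall that the median ball (MB) attractor results from concentration started at the coordinatewise median and $\boldsymbol I_p$. The attractor $(T_A,\boldsymbol C_A)$ used by FCH, or by its variant MBA, is either MB or one with no larger determinant. The final estimator multiplies $\boldsymbol C_A$ by $\mathrm{MED}(D_i^2(T_A,\boldsymbol C_A))/\chi^2_{p,0.5}$.

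**Theorem 7.** Suppose the clean data are in general position. For any number of concentration steps, FCH and MBA do not break down if $d\le\min(c_n-p-1,\,n-c_n)$. Hence their location and dispersion estimators are high breakdown when $p$ is fixed and $c_n/n\to1/2$.

## 5. CONCLUDING REMARKS

High breakdown and $\sqrt n$ consistency do not require storing the data. Under (E2), OCH is asymptotically equivalent to an affine equivariant M-estimator, so the usual large sample inference for that estimator applies.

Theorem 6 and Theorem 5 ii) and iii) hold for any preliminary estimator in place of $(\tilde T,\tilde{\boldsymbol C})$. The proof of Theorem 5 iv) shows that any consistent estimator of $(\boldsymbol\mu,\boldsymbol C_*)$ passes the checks with probability tending to one. For example, using $(\overline{\boldsymbol x},a_p\boldsymbol S)$, where $\boldsymbol S$ is the sample covariance matrix, gives a one-pass high breakdown estimator that equals $(\overline{\boldsymbol x},\boldsymbol S)$ with probability tending to one for normal data.

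There are limitations. OCH depends on the order of the cases and, like FCH, is not affine equivariant in finite samples. The constants in (6) were chosen for short proofs, and the bound in Theorem 6 can be large. No simulations were done, and it is not claimed that OCH detects outliers better than FCH. Theorem 1 concerns bounds (1) and (2), not the bare breakdown property. The gap between $\log n$ and $\log^3n$ remains open.

## APPENDIX

**Proof of Theorem 1.** Let $S:(0,\infty)^k\to\mathbb R^M$ be semialgebraic with $M<k$, and let $\Lambda>1$. We first find $t,t'$ such that $S(t)=S(t')$, $t'_j=\Lambda t_j$ for some $j$, and in both vectors each coordinate is at least three times the preceding one.

The map $S$ is continuous off the zero set of some nonzero polynomial (Bochnak, Coste and Roy 1998, ch. 2). For large $A$ this polynomial has no zero in the region $t_1\ge A$, $t_{i+1}\ge t_i^A$, because its lexicographically leading monomial, with $t_k$ ranked first, dominates there. In logarithmic coordinates the region contains a cube of side $\log\Lambda$. By the Borsuk–Ulam theorem, $S$ agrees at two antipodal points of the boundary of that cube. These points are $t$ and $t'$.

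In both parts below, all cases lie on the first axis. The stream begins with $k$ groups determined by $t$, and $S(t)$ is the state after these groups. Suppose $M<k$. Then the streams for $t$ and $t'$ give the same estimate under any common continuation.

i) Let $k=\lfloor\log_2n\rfloor-2$ and $\Lambda>K+1$. Group $i$ consists of $b_i=2^{k+1-i}$ cases at $t_i$. These groups use at most $n/2-2$ cases. Continue with $\lfloor n/2\rfloor+1-b_j$ cases at $t'_j$, and put the rest at 0. In the stream for $t'$, a majority equals $t'_j$, so (1) gives $\|T\|=t'_j$. In the stream for $t$, the number of cases outside $[0,t_j]$ is
$$(\lfloor n/2\rfloor+1-b_j)+(b_j-2)<n/2.$$
So (1) gives $\|T\|\le(K+1)t_j<t_j'$, a contradiction.

ii) Let $b=n-2d$, $k=\lfloor(n-d)/b\rfloor$ and $\Lambda>2Kb$. Group $i$ consists of the points $t_i(1+h/b)$ for $h=0,\dots,b-1$. Continue with $n-d-jb$ cases at 0 and $d-(k-j)b$ cases at $H,2H,\dots$, where $H=3\max(t_k,t'_k)$. Both counts are nonnegative, and the total is $n$.

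In the stream for $t$, the zeros and groups $1,\dots,j$ form $n-d$ cases with diameter at most $2t_j$. Thus $\lambda_1\le4Kt_j^2$. In the stream for $t'$, groups $j,\dots,k$ and the multiples of $H$ form $d+b=n-d$ cases with gap at least $t'_j/b$. Thus $\lambda_1\ge\Lambda^2t_j^2/(Kb^2)>4Kt_j^2$, a contradiction.

**Proof of Theorem 2.** A pruned list has $O(L/\eta+L^2)=O(L^2/\delta)$ knots, and $O(L)$ lists are stored at any time. There are at most $n\delta/L^2$ prunings, each of cost $O(\delta^{-1}L^2\log n)$. This gives the storage and time.

Consider one pruning of $m$ values. A *cell* is an open interval $(z,z')$ between consecutive knots. Only values in cells move, and they move to the left end of their cell. Suppose a cell holds $h$ values, while $m_-$ values are at most $z$ and $m_+$ are at least $z'$. Both $m_-$ and $m_+$ are positive, since the extremes are knots. The first power of $1+\eta$ exceeding $m_-$ is at most $(1+\eta)m_-$. It also exceeds $m_-+h$, since otherwise a knot of type a) would lie in the cell. Arguing likewise from the right gives
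$$h\le\eta\min(m_-,m_+).\tag{7}$$

Suppose $P$ omits $m_P$ values of this list. We claim that a cell longer than $w/(12L)$ has
$$h\le2\eta m_P.\tag{8}$$
Let $r$ be the least of $1,2,4,\dots$ exceeding $m_P$, so $r-1\le2m_P$. If $2r>m$, then $\min(m_-,m_+)\le r-1$. If $2r\le m$, then $[y_{(r)},y_{(m+1-r)}]\subset P$, and the knots of type b) divide this interval into pieces of length at most $w/(12L)$. The cell therefore lies to one side of the interval, and again $\min(m_-,m_+)\le r-1$. Now (7) gives (8).

All values that move from $[t,\infty)$ to below $t$ lie in the one cell containing $t$. Three facts follow.

- By (7), at most $\eta m/2$ values move from $[t,\infty)$ to below $t$.
- By (8), at most $2\eta m_P$ values move from $[t,\infty)$ to below $t-w/(12L)$.
- By (7) for the cell containing the left endpoint of $P$, at most $\eta m_P$ values leave $P$.

Group the prunings into rounds according to the number of values represented. There are at most $L$ rounds, and the prunings in a round act on disjoint lists. By the third fact, at most $(1+\eta)^Ln_P\le2n_P$ values lie outside $P$ after any round. Values only move down, so summing the first two facts over lists and rounds gives (4).

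**Proof of Theorem 3.** By (4), the summary count and the data count of any interval differ by at most $\delta n/2$. Let the given interval $A$ contain $m>n/2$ data values. Then it contains at least $2n/5$ summary values. Let $a$ be one of them.

We show that $a$ beats every $b$ with $\Delta=|a-b|>6R$. Apply (4) with
$$P=[\min(a,b)-\Delta/2,\ \max(a,b)+\Delta/2],$$
so $w/12=\Delta/6$. It shows that $n_a$ is at least the data count of $[a-\Delta/6,a+\Delta/3]$ minus $4\delta n_P$. It also shows that $n_b$ is at most the data count of $[b-\Delta/3,b+\Delta/2]$ plus $4\delta n_P$. The first interval contains $A$. The second is disjoint from $A$, and both lie in $P$. Hence
$$n_a-n_b\ge(m-4\delta n_P)-(n-m-n_P+4\delta n_P)=2m-n+(1-8\delta)n_P>0.$$
Also $n_a\ge2n/5$, so $a$ beats $b$.

Two points cannot beat each other, so $\rho(a)\le6R$. Any $b$ with $|a-b|>6R$ has $\rho(b)\ge|a-b|>6R$ and cannot win. So the winner is within $6R$ of $a\in A$.

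**Proof of Theorem 4.** Condition on the first two cases, so $\boldsymbol\Gamma_0$ is a fixed positive definite matrix. Given its start, the recursion is affine equivariant, so assume $\boldsymbol\mu=\boldsymbol 0$ and $\boldsymbol C_*=\boldsymbol I_p$. Let $\Psi(\boldsymbol\Gamma)=E\phi(\boldsymbol x;\boldsymbol\Gamma)$. Spherical symmetry and (5) give $\Psi(\boldsymbol I)=\boldsymbol I$. Use the operator norm, let $\tau(\boldsymbol\Gamma)=\max_i|\log\lambda_i(\boldsymbol\Gamma)|$, and let $\tau_0=1+\tau(\boldsymbol\Gamma_0)$. On the set $\tau\le\tau_0$, $\phi$ and its first two derivatives in $\boldsymbol\Gamma$ are bounded uniformly in $\boldsymbol x$. Below, $c$ denotes constants free of $n$.

The matrix $\Psi(e^s\boldsymbol I)$ is diagonal. The logarithmic derivative in $s$ of each diagonal entry is a weighted mean of $e^{-s}\|\boldsymbol y\|^2/(p-1+e^{-s}\|\boldsymbol y\|^2)$. It is continuous and lies in $(0,1)$, so it is at most some $\kappa<1$ for $|s|\le\tau_0$. Since $\Psi$ is monotone in the positive semidefinite order,
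$$\tau(\Psi(\boldsymbol\Gamma))\le\kappa\,\tau(\boldsymbol\Gamma)\quad\text{if }\tau(\boldsymbol\Gamma)\le\tau_0.$$
In particular, the derivative $J$ of $\Psi$ at $\boldsymbol I$ has norm at most $\kappa$.

Let $\xi_j=\boldsymbol\Gamma_j-\Psi(\boldsymbol\Gamma_{j-1})$, and let $G_j$ be the event that $\|\xi_i\|\le c_1$ for all $i\le j$. For a small constant $c_1$, induction shows that on $G_j$,
$$\tau(\boldsymbol\Gamma_j)\le\kappa\,\tau(\boldsymbol\Gamma_{j-1})+c\|\xi_j\|\le\tau_0.$$
On $G_{j-1}$, given the earlier blocks, $\xi_j$ has mean zero and second moment at most $c/b$. Chebyshev's inequality gives $P(G_k)\ge1-ck/b\to1$. Let $H_j=\boldsymbol\Gamma_j-\boldsymbol I$. Iterating the last display and using Minkowski's inequality gives
$$E(\|H_j\|^21_{G_j})\le c(\kappa^{2j}+1/b)\le c/b\quad\text{for }j\ge k_0.$$

Let $\xi_j^*$ be the mean of $\phi(\boldsymbol x_i;\boldsymbol I)-\boldsymbol I$ over block $j$. On $G_{j-1}$,
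$$H_j=JH_{j-1}+\xi_j^*+(\xi_j-\xi_j^*)+O(\|H_{j-1}\|^2).$$
For $j>k_0$, the terms $(\xi_j-\xi_j^*)1_{G_{j-1}}$ are martingale differences with second moments at most $c/b^2$. Average over $k_0<j\le k$. The last two terms contribute $O_P(1/b)$, and the end effect $J(H_{k_0}-H_k)/(k-k_0)$ is $O_P(k^{-1}b^{-1/2})$. Both are $o_P(n^{-1/2})$. The averaged blocks omit only $o(n)$ cases, so
$$\overline{\boldsymbol\Gamma}-\boldsymbol I=(\mathrm{Id}-J)^{-1}\frac1n\sum_{i=1}^n[\phi(\boldsymbol x_i;\boldsymbol I)-\boldsymbol I]+o_P(n^{-1/2}).$$

The $t$ maximum likelihood estimator corresponds to the solution of $\boldsymbol\Gamma=n^{-1}\sum_i\phi(\boldsymbol x_i;\boldsymbol\Gamma)$ (Kent and Tyler 1991). For iid data with a density, it converges in probability to the unique solution of $\boldsymbol\Gamma=\Psi(\boldsymbol\Gamma)$ (Dümbgen, Pauly and Schweizer 2015). Taylor's theorem then gives it the same expansion. The central limit theorem and the delta method complete the proof.

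**Proof of Theorem 5.** i) Use Theorem 2 for each coordinate. The recursion and $\boldsymbol U$ take storage $O(p^2)$ and time $O(p^2)$ per case. An inversion costs $O(p^3)$, and the recursion passes the first block only if $b>p$, so the inversions cost $O(np^2)$ in total. A summary with $m=O(L^3/\delta)$ distinct values gives its winner in time $O(m^2\log m)$, which is $O(n)$ if $\delta\ge n^{-1/3}$. Every step has the stated equivariance.

ii) Apply Theorem 3 to each coordinate.

iii) We record two facts for any $\epsilon$ in the range used in (6). Let $R_j(I)$ be the range of coordinate $j$ over a set $I$ of cases. By (4) and Theorem 3,
$$w_j(\tfrac12+\epsilon)\le7R_j(I)\quad\text{if }|I|\ge(\tfrac12+\tfrac32\epsilon)n.\tag{9}$$
Also, at least $(1/2-3\epsilon/2)n$ cases have first coordinate within $w_1(1/2-\epsilon)$ of $T_1$. Hence
$$\text{if }|I|\ge(\tfrac12+2\epsilon)n,\text{ then at least }\epsilon n/2\text{ cases in }I\text{ have }|x_{i1}-T_1|\le w_1(\tfrac12-\epsilon).\tag{10}$$

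Take $\epsilon=\delta$ and $|I|=n-d$. By (9), $\lambda^+\le4900\,p\,\delta^{-3}\mathrm{diam}(I)^2$. By (10) and (3), $2w_1(1/2-\delta)$ is at least the range of the first coordinates of some $p+1$ cases in $I$. That range is at least $\mathrm{gap}(I)$. For clean data in general position, it is also at least a positive number depending only on the clean data. Since $\lambda^-\ge\delta\,w_1(1/2-\delta)^2/(4pn^2)$, both claims follow.

iv) The marginal distribution functions are uniformly continuous, and $\tilde T\to\boldsymbol\mu$ in probability. Since $p\ge2$, the $j$th coordinate of $\boldsymbol x-\boldsymbol\mu$ is distributed as $R\cos\Theta$, with $\Theta$ a uniform angle independent of $R>0$. For $0<r\le2$,
$$P(r/2\le\cos\Theta\le r)=[\arccos(r/2)-\arccos(\min(r,1))]/\pi\le1/3,$$
with the maximum at $r=1$. So every interval $\mu_j\pm[2\Delta/3,4\Delta/3]$ has probability at most $1/3$. By the Glivenko–Cantelli theorem and (4), any point compared with $\tilde T_j$ has a count of at most $n(1/3+1/16+o_P(1))$, uniformly over such points. As $1/3+1/16<2/5$, nothing beats $\tilde T_j$, and $T_{OCH}=\tilde T$, with probability tending to one.

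Next write $D^2=D^2(\boldsymbol\mu,\boldsymbol C_*)$, and let $\sigma_j^2$ be the $j$th diagonal entry of $\boldsymbol C_*$. By (5), both $p/(p+D^2)$ and $D^2/(p+D^2)$ have mean $1/2$. Markov's inequality gives, for $u>0$,
$$P(D^2\le pu)\le(1+u)/2\quad\text{and}\quad P(D^2\ge p/u)\le(1+u)/2.$$
The $j$th coordinate of $\boldsymbol x-\boldsymbol\mu$ is distributed as $\sigma_jDV$, where $V$ is one coordinate of a uniform unit vector independent of $D$. Here $|V|\le1$ and $P(|V|\le h)\le h\sqrt p$. Let $F_j(w)=P(\sigma_jD|V|\le w)$. Then $F_j(w)\le(1+u)/2+w/(\sigma_j\sqrt u)$. Taking $u=\epsilon/2$ gives
$$F_j(\sigma_j\epsilon^{3/2}/8)\le\tfrac12+0.43\epsilon\quad\text{and}\quad F_j(\sigma_j\sqrt{2p/\epsilon})\ge\tfrac12-\tfrac14\epsilon.$$
The fraction of summary values within $w$ of $T_j$ differs from $F_j(w)$ by at most $\delta/2+o_P(1)$, uniformly in $w$, and $\delta\le\epsilon$. So for any fixed $\epsilon_0>0$, with probability tending to one, all $\epsilon\ge\epsilon_0$ in (6) satisfy
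$$w_j(\tfrac12+\epsilon)^2\ge\sigma_j^2\epsilon^3/64\quad\text{and}\quad w_j(\tfrac12-\epsilon)^2\le2p\sigma_j^2/\epsilon.\tag{11}$$
With probability tending to one, $w_j(1/2)$ also lies between the $1/4$ and $3/4$ quantiles of $F_j$, which are positive and finite. Since $w_j$ is nondecreasing, (11) then holds for $\epsilon<\epsilon_0$ as well, provided $\epsilon_0$ is small enough.

Let $\ell_1$ and $\ell_p$ be the extreme eigenvalues of $\boldsymbol C_*$. The difference of two cases is elliptically contoured, so $\boldsymbol u_i$ is distributed as the direction of a $N_p(\boldsymbol 0,\boldsymbol C_*)$ vector. The $\boldsymbol u_i$ are 1-dependent, so $\boldsymbol U\to E(\boldsymbol u_2\boldsymbol u_2^T)$ in probability. With $Z_1,Z_p$ independent standard normal,
$$\lambda_p(E\boldsymbol u_2\boldsymbol u_2^T)\le E\frac{\ell_pZ_p^2}{\ell_pZ_p^2+\ell_1Z_1^2}=\frac{\sqrt{\ell_p}}{\sqrt{\ell_p}+\sqrt{\ell_1}}<\sqrt{\ell_p/\ell_1}.$$
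Together with (6) and (11), this gives $\lambda^-\le\ell_p/2$ and $\lambda^+\ge(100/64)\ell_1$ with probability tending to one. Since $\tilde{\boldsymbol C}\to\boldsymbol C_*$ in probability, no eigenvalue is moved, with probability tending to one. Now apply Theorem 4.

**Proof of Theorem 6.** Let $\epsilon_0=(1/2-\gamma)/4$, and let $\epsilon$ be the least of $\delta,2\delta,\dots$ that is at least $\epsilon_0$. Then $\epsilon\le1/4$ and $\gamma+2\epsilon\le1/2$ for large $n$. Each statement below holds with probability tending to one, for all replacements at once.

Choose a cube with probability greater than $1-\epsilon_0/2$. At least $(1-\gamma-\epsilon/2)n\ge(1/2+3\epsilon/2)n$ clean cases remain in it. Theorem 3 bounds $T_{OCH}$, and (9) bounds $\lambda^+$.

By the Glivenko–Cantelli theorem, there is an $h_1>0$ such that no interval of length $2h_1$ contains the first coordinates of $\epsilon_0n/2$ original cases. So (10) gives $w_1(1/2-\epsilon)\ge h_1$.

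For the original data, $P(\boldsymbol v^T\boldsymbol u_2=0)=0$ for each unit vector $\boldsymbol v$. By compactness there is an $h_2>0$ with $P(|\boldsymbol v^T\boldsymbol u_2|\le h_2)\le(1-2\gamma)/4$ for all such $\boldsymbol v$. Apply the uniform law of large numbers for slabs to the even and odd indices separately. It shows that, for every $\boldsymbol v$, at most $(1-2\gamma)n/3$ of the original $\boldsymbol u_i$ have $|\boldsymbol v^T\boldsymbol u_i|\le h_2$. Each outlier changes at most two of the $\boldsymbol u_i$, so at least $(1-2\gamma)n-1$ are unchanged. Thus $\lambda_p(\boldsymbol U)\ge(1-2\gamma)h_2^2/2$ for large $n$, and $\lambda^-$ is bounded away from zero.

**Proof of Theorem 7.** All bounds here depend only on the clean data. Every set of $c_n$ cases contains $p+1$ clean cases, so the smallest eigenvalue of its covariance matrix is bounded away from zero.

Since $d<n/2$, the coordinatewise median is bounded. There are at least $c_n$ clean cases, so the $c_n$ cases nearest the median lie in a bounded ball. Their covariance matrix therefore has a bounded determinant, as in Olive and Hawkins (2010). Concentration does not increase the determinant (Rousseeuw and Van Driessen 1999). Hence $\det\boldsymbol C_A$ is bounded, and so is $\lambda_1(\boldsymbol C_A)$. A clean case used to compute the attractor has $D_i^2(T_A,\boldsymbol C_A)\le c_n$, so $T_A$ is bounded.

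It remains to bound the scale factor. The clean cases have bounded distances and form a majority, so $\mathrm{MED}(D_i^2)$ is bounded above. Since $d\le(n-p-1)/2\le(n-3)/2$, the $\lceil n/2\rceil$ smallest distances include those of two clean cases $\boldsymbol x_i$ and $\boldsymbol x_j$. These cases are distinct by general position, and
$$\mathrm{MED}(D_i^2)\ge\frac{\|\boldsymbol x_i-\boldsymbol x_j\|^2}{4\lambda_1(\boldsymbol C_A)},$$
which is bounded away from zero.

## REFERENCES

Bagchi, A., Chaudhary, A., Eppstein, D., and Goodrich, M. T. (2007), "Deterministic Sampling and Range Counting in Geometric Data Streams," *ACM Transactions on Algorithms*, 3, article 16.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273-325.

Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Berlin: Springer.

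Boyer, R. S., and Moore, J S. (1991), "MJRTY: A Fast Majority Vote Algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*, Dordrecht: Kluwer, 105-117.

Cardot, H., and Godichon-Baggioni, A. (2017), "Fast Estimation of the Median Covariation Matrix with Application to Online Robust Principal Components Analysis," *TEST*, 26, 461-480.

Cormode, G., and Veselý, P. (2020), "A Tight Lower Bound for Comparison-Based Quantile Summaries," *Proceedings of PODS 2020*, 81-93.

Diakonikolas, I., Kane, D. M., Pensia, A., and Pittas, T. (2022), "Streaming Algorithms for High-Dimensional Robust Statistics," *Proceedings of ICML 2022*.

Dümbgen, L., Pauly, M., and Schweizer, T. (2015), "M-Functionals of Multivariate Scatter," *Statistics Surveys*, 9, 32-105.

Greenwald, M., and Khanna, S. (2001), "Space-Efficient Online Computation of Quantile Summaries," *Proceedings of SIGMOD 2001*, 58-66.

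Guillot, P., Godichon-Baggioni, A., Robin, S., and Sansonnet, L. (2026), "Streaming Robust Covariance Estimation and Sequential Outlier Detection," preprint, arXiv:2601.03957.

Hubert, M., Rousseeuw, P. J., and Verdonck, T. (2012), "A Deterministic Algorithm for Robust Location and Scatter," *Journal of Computational and Graphical Statistics*, 21, 618-637.

Kent, J. T., and Tyler, D. E. (1991), "Redescending M-Estimates of Multivariate Location and Scatter," *The Annals of Statistics*, 19, 2102-2119.

Lopuhaä, H. P., and Rousseeuw, P. J. (1991), "Breakdown Points of Affine Equivariant Estimators of Multivariate Location and Covariance Matrices," *The Annals of Statistics*, 19, 229-248.

McCutchen, R. M., and Khuller, S. (2008), "Streaming Algorithms for k-Center Clustering with Outliers and with Anonymity," *Proceedings of APPROX 2008*, 165-178.

Munro, J. I., and Paterson, M. S. (1980), "Selection and Sorting with Limited Storage," *Theoretical Computer Science*, 12, 315-323.

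Olive, D. J., and Hawkins, D. M. (2010), "Robust Multivariate Location and Dispersion," preprint.

Polyak, B. T., and Juditsky, A. B. (1992), "Acceleration of Stochastic Approximation by Averaging," *SIAM Journal on Control and Optimization*, 30, 838-855.

Rousseeuw, P. J., and Bassett, G. W. (1990), "The Remedian: A Robust Averaging Method for Large Data Sets," *Journal of the American Statistical Association*, 85, 97-104.

Rousseeuw, P. J., and Van Driessen, K. (1999), "A Fast Algorithm for the Minimum Covariance Determinant Estimator," *Technometrics*, 41, 212-223.

Visuri, S., Koivunen, V., and Oja, H. (2000), "Sign and Rank Covariance Matrices," *Journal of Statistical Planning and Inference*, 91, 557-575.

Zhang, Q., and Wang, W. (2007), "An Efficient Algorithm for Approximate Biased Quantile Computation in Data Streams," *Proceedings of CIKM 2007*, 1023-1026.
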